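# Global Square-Root Acceleration of Lie Group Momentum Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected compact Lie group carries no nonconstant convex function, and the $\sqrt\kappa$ rates known for Lie group momentum optimizers hold only near a minimizer. This article proves global ones. The optimizer is Lie Heavy-Ball with an added quadratic drag. It is initialized at random and then runs deterministically with fixed parameters. For the eigen decomposition potential on $\mathsf{SO}(n)$, which has $2^{n-1}n!$ critical points, it reaches a global minimizer in $\mathrm{poly}(n)\sqrt\kappa\log(\kappa/\epsilon)$ iterations, for every matrix with simple spectrum. On an arbitrary compact Lie group, take any potential of size $L$ from a fixed finite-dimensional space of analytic functions and add a random linear term of size $\sigma$. The optimizer then reaches a local minimizer in $O(\sqrt\kappa\log(\kappa/\epsilon))$ iterations, where $\kappa=L/\sigma$. Both results hold with high probability and need no convexity, gradient dominance or warm start. The proofs count, at every scale, the energy levels at which a trajectory can come to rest.

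## 1 Introduction

On a strongly convex problem with condition number $\kappa$, momentum lowers the iteration count from order $\kappa$ to order $\sqrt\kappa$. On a Lie group, momentum is also cheap to implement, because it can be stored in the Lie algebra [24]. Kong and Tao [17] quantified the convergence of the resulting optimizers and gave a $\sqrt\kappa$ rate for Lie NAG-SC.

As they point out, every nontrivial potential on a connected compact group is nonconvex. Their rates therefore apply only once the iterates are trapped in a geodesically strongly convex neighborhood of a minimizer. Two things are missing before that moment. Their modified energies decrease only for step sizes of order $\sqrt\mu/L$, which are too small for acceleration. There is also no bound on the time needed to reach the neighborhood.

This first stage is where the difficulty lies. The convex neighborhood can shrink as $\kappa$ grows, and on the way to it the trajectory follows narrow curved valleys and passes saddle points. Yet in the eigen decomposition experiment of [17], momentum finds the global minimum even from a start near the global maximum. We ask whether the square-root law governs the entire run.

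This work makes the following contributions:

- We add a quadratic drag to Lie Heavy-Ball and obtain a modified energy that decreases globally at step size $1/(2\sqrt L)$, however small the linear friction is.
- We prove a global $\sqrt\kappa$ rate to a local minimizer for most potentials near any given polynomial or analytic one.
- We prove a global $\sqrt\kappa$ rate to a global minimizer for every eigen decomposition problem with simple spectrum, with polynomial dependence on the dimension.

### 1.1 Related work

For nonconvex functions, $\sqrt\kappa$ rates are known locally [21, 16], or under aiming conditions that force the gradient to point toward the minimizers [10, 12]. Gradient dominance alone does not allow dimension-free acceleration [28]. Heavy-Ball with constant parameters does not accelerate on the whole class of smooth strongly convex functions [9]. Cortild and Cartis [3] study randomly perturbed objectives, and their bound for Nesterov's method concerns convex ones.

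The general global guarantees are slower. On manifolds, Criscitiello and Boumal [4], extending [13], find a point with gradient at most $\epsilon$ and Hessian at least $-O(\sqrt\epsilon)$ in $\tilde O(\epsilon^{-7/4})$ iterations. For semialgebraic functions, Josz, Lai and Li [14] show that constant momentum finds an $\epsilon$-stationary point in $O(1/\epsilon)$ iterations. Heavy-Ball avoids strict saddles almost surely [23], but such a statement gives no time bound, and randomly initialized gradient descent can need exponential time [6].

For leading eigenvectors, linear recurrences such as the power method with momentum accelerate globally [26]. Their analysis does not apply to a general-purpose Riemannian optimizer. For such an optimizer the closest result is that of Alimisis, Vary and Vandereycken [1]. They obtain the square-root rate on the Grassmannian from a start within $O(\mathrm{gap}^{3/4})$ of the solution.

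Several of our ingredients come from elsewhere. The corrected energy of the Verlet scheme is classical [11], and [29] uses Verlet energies for Heavy-Ball acceleration beyond quadratics. The trapezoid estimate was used for nonconvex momentum methods in [19], and speed-dependent damping appears in [15, 25]. The exact contraction of phase volume by Heavy-Ball is known [8], and the thinness of the set trapped near a saddle is the idea behind [13]. The vector fields of Sec. 4 resemble those of Lipschitz stratification theory [20], although we construct them from the finiteness principle of Fefferman and Shvartsman [7]. The auxiliary energies of Sec. 5 are modeled on Uhlenbeck's first integrals of the Neumann system; see [22].

### 1.2 Main results

We minimize $U:\mathsf G\to\mathbb R$ with Algorithm 1, where $\nabla U$ denotes the left-trivialized gradient. Each iteration needs one new gradient and one group exponential.

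> **Algorithm 1: Lie Heavy-Ball with drag**
>
> **Parameters:** step size $h>0$, friction $\gamma>0$.
>
> **Initialization:** $g_0$ Haar distributed on $\mathsf G$; independently, $\xi_0$ uniform in $\{\xi\in\mathfrak g:\|\xi\|\le\gamma\}$.
>
> **For** $k=0,1,\dots$
> $$\eta_k=\frac{\xi_k}{1+h\gamma+h\|\xi_k\|}-\frac h2\nabla U(g_k),\qquad g_{k+1}=g_k\exp(h\eta_k),\qquad \xi_{k+1}=\eta_k-\frac h2\nabla U(g_{k+1}).$$

Table 1 compares our results with the local theory.

| | Lie NAG-SC [17] | Thm. 9 | Thm. 11 |
|---|---|---|---|
| Potential | locally strongly convex | analytic, plus a random linear term | eigen decomposition |
| Start | near a minimizer | Haar random | Haar random |
| Limit | that minimizer | local minimizer | global minimizer |
| $\kappa$ | $L/\mu$ | $L/\sigma$ | spectral width / smallest gap |
| Iterations | $O(\sqrt\kappa\log\frac1\epsilon)$ | $O(\sqrt\kappa\log\frac\kappa\epsilon)$ | $\mathrm{poly}(n)\sqrt\kappa\log\frac\kappa\epsilon$ |

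*Table 1: Local and global rates, at a fixed failure probability.*

**Remark 1 (The exponent $1/2$).** Linearize at a minimizer whose Hessian has condition number $\kappa$. Lie gradient descent with any constant step has spectral radius at least $\frac{\kappa-1}{\kappa+1}$. Heavy-Ball with any constant parameters has spectral radius at least $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ [21], and the drag does not change the linearization. Condition numbers of order at least $\kappa$ occur in Thm. 11. They also occur in Thm. 9, for instance for a multiple of $\cos\theta_1$ on a two-torus. So the global run has the same exponent as the best tuned local one.

**Remark 2 (Scope).** The theorems describe a general-purpose optimizer and are not meant to compete with dedicated eigensolvers. The power of $n$ in Thm. 11 is large and has not been optimized. The constants in Thm. 9 depend on the group and the function space, and are not explicit. We do not know whether the random linear term in that theorem can be replaced by a nondegeneracy assumption.

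## 2 Preliminaries and setup

### 2.1 Lie group and Lie algebra

Every connected compact Lie group is isomorphic to a closed subgroup of some $\mathsf{SO}(n)$. We fix such a subgroup $\mathsf G$, of dimension $m\ge1$ and with Lie algebra $\mathfrak g$. We use the Frobenius inner product and its norm $\|\cdot\|$. This metric is bi-invariant, its geodesics are the curves $ge^{t\xi}$, and $d$ denotes its distance. For $\xi\in\mathfrak g$ we write
$$\partial_\xi U(g)=\frac{d}{dt}\Big|_{t=0}U(ge^{t\xi})=\langle\nabla U(g),\xi\rangle .$$
Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.2 Optimization dynamics

Algorithm 1 is a splitting scheme for
$$\dot g=g\xi,\qquad \dot\xi=-(\gamma+\|\xi\|)\xi-\nabla U(g).$$
Without the drag $\|\xi\|\xi$, this is the dynamics of [24, 17]. The scheme then reduces to $\eta_k=\alpha\eta_{k-1}-\frac{1+\alpha}2h\nabla U(g_k)$ with $\alpha=(1+h\gamma)^{-1}$, which is Lie Heavy-Ball after rescaling.

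We work with the dimensionless quantities
$$f=h^2U,\quad F_k=\nabla f(g_k),\quad q_k=h\xi_k,\quad v_k=h\eta_k,\quad \beta=h\gamma,\quad \omega_k=\beta+\|q_k\|.$$
One iteration reads
$$p_k=\frac{q_k}{1+\omega_k},\qquad v_k=p_k-\tfrac12F_k,\qquad g_{k+1}=g_ke^{v_k},\qquad q_{k+1}=v_k-\tfrac12F_{k+1}.\tag{1}$$
We measure its speed by $a_k=\|q_k\|+\|q_{k+1}\|$.

### 2.3 Assumptions on the potential function

**Definition 3 ($L$-regularity).** A function $U\in C^3(\mathsf G)$ is *$L$-regular* if $\max U-\min U\le L$ and $|\partial_{\xi_1}\cdots\partial_{\xi_j}U|\le L$ for $j=1,2,3$ and all unit $\xi_i\in\mathfrak g$.

**Definition 4 ($\mu$-Morse).** $U$ is *$\mu$-Morse* if

1. at every critical point, all Hessian eigenvalues have modulus at least $\mu$;
2. every $g$ with $\|\nabla U(g)\|\le\mu$ is within distance $\|\nabla U(g)\|/\mu$ of a critical point.

We put $\ell=h^2L$ and $\nu=h^2\mu$. In both applications the Morse property is proved, not assumed.

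## 3 Global convergence of Lie Heavy-Ball with drag in discrete time

Define the modified energy
$$E_k=f(g_k)+\tfrac14\big(\|q_k\|^2+\|p_k\|^2\big)-\tfrac18\|F_k\|^2 .$$

**Theorem 5 (Monotonicity of the modified energy).** *Let $U$ be $L$-regular, and suppose*
$$\ell\le\tfrac14,\qquad \beta\le\tfrac12,\qquad \|q_0\|^2\le\ell.\tag{2}$$
*Then*
$$E_k-E_{k+1}\ge2^{-7}\big(\beta a_k^2+a_k^3\big),\qquad E_0-\inf_kE_k\le2\ell,\tag{3}$$
$$\|v_k\|\le a_k,\qquad\|F_k\|\le4a_k,\qquad|E_k-f(g_k)|\le2a_k^2.\tag{4}$$

We assume (2) from now on. To get a rate, we must control the times at which the energy decreases slowly. At kinetic energy $4^{-j}$ the drag acts over about $2^j$ steps, while the linear friction acts over about $1/\beta$ steps. Accordingly, let
$$T_*=\lceil1/\beta\rceil,\qquad T_j=\min\{2^j,T_*\}.$$

**Definition 6 (Resting levels).** An index $k$ is *$j$-quiet* if $E_k-E_{k+T_j}\le4^{-j}$. Its *window* is $\{k,\dots,k+T_j-1\}$. A trajectory has *at most $N$ resting levels* if, for every integer $j\ge0$, the set $\{E_k:k\text{ is }j\text{-quiet}\}$ can be covered by $N$ intervals of length $4^{-j}$.

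The intervals may depend on $j$ and on the trajectory. This freedom is essential in Sec. 5.

**Theorem 7 (Global convergence rate).** *Let $U$ be $L$-regular and $\mu$-Morse. Let $h\le1/(2\sqrt L)$ and $\gamma\le c\sqrt\mu/(mN)$. Suppose that every trajectory with $\|\xi_0\|\le\gamma$ has at most $N$ resting levels. For $\delta\in(0,1)$, with probability at least $1-\delta$ there is a local minimizer $g_*$ such that, for all $\epsilon\in(0,1)$,*
$$d(g_k,g_*)\le\epsilon\qquad\text{whenever}\qquad k\ge\frac{C}{\gamma h}\Big(N\log\frac{2m}{\gamma h\delta}+\log\frac1\epsilon\Big).$$

Global acceleration thus reduces to bounding $N$ independently of $\kappa$. Our tool is a discrete virial inequality. It says that on a quiet window the gradient is small on average against every Lipschitz vector field.

**Lemma 8 (Virial inequality).** *Let $k$ be $j$-quiet and $u=4^{-j}$. The sum of $a_i$ over the window of $k$ is at most $12$. There is a weighted average $\operatorname{Av}$ over this window such that $\operatorname{Av}a_i^2\le Cu$ and*
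$$\operatorname{Av}\langle F_i,z(g_i)\rangle\le C\big((\Lambda+R)u+R\beta\sqrt u\big)\tag{5}$$
*for every $\Lambda$-Lipschitz map $z:\mathsf G\to\mathfrak g$ with $\|z\|\le R$.*

The Lyapunov functions of [17] correspond to the choice $z(g)=\log(g_*^{-1}g)$, which is what confines them to a convex neighborhood. We use globally defined fields. They appear only in the analysis.

## 4 Global acceleration for analytic potentials

Let $\mathcal V$ be a finite-dimensional space of real-analytic functions on $\mathsf G$. The main example is the space of polynomials of bounded degree in the matrix entries.

**Theorem 9 (Convergence rate for analytic potentials).** *For $\delta\in(0,1)$ there are $c,C>0$, depending only on $(\mathsf G,\mathcal V,\delta)$, with the following property. Let $U_0\in\mathcal V$ be $L_0$-regular and let $\sigma>0$. Draw $A$ uniformly from $(-1,1)^{n\times n}$, and set*
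$$U(g)=U_0(g)+\sigma\langle A,g\rangle,\qquad L=L_0+2n^{3/2}\sigma,\qquad\kappa=L/\sigma .$$
*Run Algorithm 1 on $U$ with $h=1/(2\sqrt L)$ and $\gamma=c\sqrt\sigma$. With probability at least $1-\delta$ over $A$ and the initialization, there is a local minimizer $g_*$ of $U$ such that, for all $\epsilon\in(0,1)$,*
$$d(g_k,g_*)\le\epsilon\qquad\text{whenever}\qquad k\ge C\sqrt\kappa\,\log(\kappa/\epsilon).$$

The constants are uniform over $\mathcal V$, so $U_0$ may be arbitrarily degenerate. On $\mathsf G$, the linear term differs from $\frac\sigma2\|g+A\|^2$ by a constant. Thm. 9 therefore gives a nonconvex potential the rate that a convex one has after Tikhonov regularization of strength $\sigma$.

It also yields a guarantee for the unperturbed potential.

**Corollary 10.** *Let $U_0\in\mathcal V$ be $L_0$-regular and $0<\epsilon\le L_0$. Take $\sigma=\epsilon/(2n)$ in Thm. 9. With probability at least $1-\delta$, every iterate with $k\ge C\sqrt{L_0/\epsilon}\,\log(2L_0/\epsilon)$ satisfies*
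$$\|\nabla U_0(g_k)\|\le\epsilon,\qquad\operatorname{Hess}U_0(g_k)\succeq-\epsilon I.$$
*Here $C$ depends only on $(\mathsf G,\mathcal V,\delta)$.*

To prove Thm. 9, we construct for each level of $U$ a Lipschitz field that crosses it. The crossing rate is proportional to the distance from that level to a set of boundedly many exceptional values. By Lemma 8, a trajectory can rest only near those values.

## 5 Global acceleration for the eigen decomposition problem

Let $B$ be symmetric with eigenvalues $b_1<\dots<b_n$, where $n\ge2$, and let $D=\operatorname{diag}(1,\dots,n)$. The potential of Brockett [2], which is the test problem of [17], is
$$U(X)=\operatorname{tr}(X^\top BXD),\qquad X\in\mathsf{SO}(n).$$
The columns of a minimizer are the eigenvectors of $B$ in decreasing order of eigenvalue. Put
$$\mathrm{gap}=\min_i(b_{i+1}-b_i),\qquad\kappa=(b_n-b_1)/\mathrm{gap}.$$
The Hessian at a minimizer has condition number $(n-1)\kappa$.

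**Theorem 11 (Convergence rate for eigen decomposition).** *Run Algorithm 1 with $h=2^{-7}n^{-2}(b_n-b_1)^{-1/2}$ and $\gamma=c\,n^{-12}\sqrt{\mathrm{gap}}$. For $\delta\in(0,1)$, with probability at least $1-\delta$ there is a global minimizer $X_*$ such that, for all $\epsilon\in(0,1)$,*
$$d(X_k,X_*)\le\epsilon\qquad\text{whenever}\qquad k\ge Cn^{24}\sqrt\kappa\,\log\frac{n\kappa}{\epsilon\delta}.$$

Here the potential is not perturbed, and $c,C$ are absolute.

There can be $n!$ critical values, so it is not enough to show that resting levels are near critical values. We show that a single trajectory can rest near only polynomially many of them. For each gap of $B$ there is an additional energy that is almost monotone along the iterates. At rest it is close to an integer between $0$ and $n^2$, unless that gap is negligible at the current scale. These integers can only decrease.

## A Details on the discretization

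### A.1 Energy and virial inequality

**Proof of Thm. 5.** Since $\|p_k\|<1$ and $\|F_k\|\le\ell$, we have $\|q_k\|\le5/4$ and $\omega_k\le3$. Hence
$$\|q_k\|^2-\|p_k\|^2\ge\tfrac14\omega_k\|q_k\|^2 .$$
By (1), $v_k=\frac12(p_k+q_{k+1})+\frac14(F_{k+1}-F_k)$. Since $\|F_{k+1}-F_k\|\le\ell\|v_k\|$, this gives $\|v_k\|\le\frac23a_k$. Together with $F_k=2(p_k-v_k)$, we obtain (4).

Let $H(g,q)=f(g)+\frac12\|q\|^2-\frac18\|\nabla f(g)\|^2$. Substituting $p_k=v_k+\frac12F_k$ and $q_{k+1}=v_k-\frac12F_{k+1}$ gives
$$H(g_{k+1},q_{k+1})-H(g_k,p_k)=f(g_{k+1})-f(g_k)-\tfrac12\langle v_k,F_k+F_{k+1}\rangle.\tag{6}$$
The right side is the error of the trapezoid rule for $\int_0^1\frac d{dt}f(g_ke^{tv_k})\,dt$. It is therefore at most $\ell\|v_k\|^3/12\le a_k^3/162$.

Since $E_k$ is the mean of $H(g_k,q_k)$ and $H(g_k,p_k)$,
$$E_k-E_{k+1}\ge\frac{\omega_k\|q_k\|^2+\omega_{k+1}\|q_{k+1}\|^2}{16}-\frac{a_k^3}{162}\ge\frac{\beta a_k^2}{32}+\frac{a_k^3}{64}-\frac{a_k^3}{162}.$$
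This gives the first part of (3). For the second, $E_0-E_k\le\ell+\ell/2+\ell^2/8\le2\ell$. ∎

**Proof of Lemma 8.** Write $T=T_j$. All sums run over the window. We first claim that
$$\sum a_i^2\le2^7uT.$$
If $T=T_*$, this follows from the quadratic term of (3), because $\beta T\ge1$. If $T=2^j=u^{-1/2}$, the cubic term and Hölder's inequality give $\frac1T\sum a_i^2\le(2^7u/T)^{2/3}\le2^7u$. By Cauchy–Schwarz, $\sum a_i\le12T\sqrt u\le12$.

Use the weights $\chi_i=\min\{i-k+1,\ k+T-i\}$. They satisfy $\chi_k=1$, $\chi_{k+T}=0$, $\chi_i\le T$, $|\chi_{i+1}-\chi_i|\le1$ and $\sum\chi_i\ge T^2/4$. In particular $\operatorname{Av}a_i^2\le2^9u$.

Set $v_{-1}=q_0+\frac12F_0$. For all $i\ge0$ we then have $v_{i-1}=q_i+\frac12F_i$, so $\|v_{i-1}\|\le3a_i$ and
$$F_i=v_{i-1}-v_i-\omega_ip_i .$$
With $z_i=z(g_i)$, summation by parts gives
$$\sum\chi_i\langle F_i,z_i\rangle=\langle v_{k-1},z_k\rangle+\sum\langle v_i,\chi_{i+1}z_{i+1}-\chi_iz_i\rangle-\sum\chi_i\omega_i\langle p_i,z_i\rangle .$$
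We have $\|z_{i+1}-z_i\|\le\Lambda a_i$, $\omega_i\le\beta+a_i$ and $\beta T\le2$. So the right side is at most
$$T(\Lambda+R)\sum a_i^2+6R\sum a_i\le C\big(T^2(\Lambda+R)u+TR\sqrt u\big).$$
Divide by $\sum\chi_i$ and use $1/T\le\sqrt u+\beta$. ∎

### A.2 Counting the active iterations

**Lemma 12.** *Suppose a trajectory has at most $N$ resting levels, and let $2^J\ge T_*$. Then at most $8NJT_*$ indices are not $J$-quiet. Moreover, for every $t$,*
$$\sum_{k<t}\omega_k\le C(\beta t+NJ).$$

**Proof.** By (3), every index is $0$-quiet, and a $(j+1)$-quiet index is $j$-quiet. Fix $j<J$ and consider the indices that are $j$-quiet but not $(j+1)$-quiet. Cover them greedily by windows of length $T_j$, starting at such indices $k_1<k_2<\cdots$ with $k_{i+1}\ge k_i+T_j$.

Since $T_{j+1}\le2T_j$, we have $E_{k_i}-E_{k_{i+2}}>4^{-j-1}$. An interval of length $4^{-j}$ therefore contains $E_{k_i}$ for at most eight values of $i$. So there are at most $8N$ windows for each $j<J$, which proves the first claim.

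The $J$-quiet indices below $t$ are covered in the same way by at most $\beta t+1$ quiet windows of length $T_*$. Every window contributes at most $12$ to $\sum a_k$ by Lemma 8, and $\omega_k\le\beta+a_k$. ∎

### A.3 Dynamics near a critical point

Let $U$ be $\mu$-Morse and suppose $\beta\le\sqrt\nu$. Note that $\nu\le\ell\le1/4$. Put $r=c\beta\nu$ with $c$ sufficiently small. A state $(g,q)$ is *at* a critical point $g_*$ if $d(g,g_*)\le r$ and $\|q\|\le r$. A *saddle* is any critical point that is not a local minimizer. We measure sets of states by normalized Haar measure times Lebesgue measure.

**Lemma 13.**

1. *Distinct critical points are more than $3r$ apart.*
2. *If $(g_k,q_k)$ is at a local minimizer $g_*$, then $d(g_{k+t},g_*)\le e^{-\beta t/4}$ for all $t\ge0$.*
3. *Let $W_T$ be the set of states whose iterates at times $0,\dots,T$ are all at the same saddle. Then $W_T$ has measure at most $(4m/r)^me^{-T\sqrt\nu/4}$.*

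**Proof.** Use coordinates $y=(x,q)$ with $g=g_*e^x$. For small $x$ we have $\|\nabla f(g_*e^x)\|\ge\nu\|x\|-C\|x\|^2$, which proves part 1.

One iteration has the form $y\mapsto\mathcal Ay+\mathcal R(y)$. Here $\mathcal A$ is linear, $\mathcal R(0)=0$, and $\mathcal R$ is $C\rho$-Lipschitz on $\{\|y\|\le\rho\}$ for $\rho\le c$. Indeed, the maps $x\mapsto\nabla f(g_*e^x)$, $q\mapsto q/(1+\beta+\|q\|)$ and $(x,v)\mapsto\log(e^xe^v)$ have bounded, Lipschitz derivatives near $0$. The constants are absolute because $\ell\le1/4$ and $\|[x,v]\|\le2\|x\|\|v\|$.

*Linear part.* Put $\alpha=(1+\beta)^{-1}\ge2/3$. The map $\mathcal A$ is an orthogonal direct sum of blocks
$$\begin{pmatrix}1-s/2&\alpha\\-s(1-s/4)&\alpha(1-s/2)\end{pmatrix},$$
one for each Hessian eigenvalue $s$ of $f$. Here $\nu\le|s|\le1/4$. The characteristic equation of a block is
$$(\lambda-1)(\lambda-\alpha)=-\tfrac{1+\alpha}2s\lambda,$$
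with discriminant $(1-\alpha)^2-(1+\alpha)^2s(1-s/4)$. Since $1-\alpha\le\sqrt\nu$, there are two cases.

- If $s\ge\nu$, the discriminant is at most $-\nu$. Both roots have modulus $\sqrt\alpha\le1-\beta/3$.
- If $s\le-\nu$, the discriminant is at least $\nu$. One root lies in $(0,1)$. The other is $1+t$ with $t>0$ and $t(t+\sqrt\nu)\ge\frac56\nu$, so $t\ge\sqrt\nu/2$.

The roots of each block differ by at least $\sqrt\nu$, so its two complex spectral projectors have norm at most $C\nu^{-1/2}$. Define $\|y\|_*^2=\sum\|Py\|^2$, summing over the projectors $P$ of all blocks. Then
$$\|y\|/\sqrt2\le\|y\|_*\le C\nu^{-1/2}\|y\|.$$

*Part 2.* At a minimizer, $\|\mathcal Ay\|_*\le(1-\beta/3)\|y\|_*$. The initial state lies in a $*$-ball of radius $Cr\nu^{-1/2}$. On this ball,
$$\|\mathcal R(y)\|_*\le Cr\nu^{-1}\|y\|_*\le\tfrac\beta{12}\|y\|_* .$$
So the ball is invariant, and the $*$-norm contracts by $1-\beta/4$ at each step.

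*Part 3.* At a saddle, write $y=y^++y^-$, where $y^+$ is the component in the expanding eigenspaces. This splitting is $*$-orthogonal. On states at the saddle, $\mathcal R$ is $(\sqrt\nu/16)$-Lipschitz in the $*$-norm.

Let $w$ be the difference of two such states, and let $w'$ be the difference of their images. If $\|w^-\|_*\le\|w^+\|_*$, then
$$\|w'^+\|_*\ge\big(1+\tfrac38\sqrt\nu\big)\|w^+\|_*,\qquad\|w'^-\|_*\le\big(1+\tfrac18\sqrt\nu\big)\|w^+\|_* .$$
Thus this cone is preserved, and $\|w^+\|_*$ grows by at least $e^{\sqrt\nu/4}$ per step.

Fix an expanding direction. Each line in that direction meets the part of $W_T$ at this saddle in a set of diameter at most $Cr\nu^{-1/2}e^{-T\sqrt\nu/4}$. By Fubini's theorem and the smallness of $r$, that part has Lebesgue measure at most $e^{-T\sqrt\nu/4}$ in the chart.

The Riemannian volume density in the chart lies between $2^{-m}$ and $2^m$. By part 1, the $r$-balls around the critical points are disjoint. Each has volume at least $(r/2m)^m$, so there are at most $\operatorname{vol}(\mathsf G)(2m/r)^m$ critical points. Sum over the saddles and divide by $\operatorname{vol}(\mathsf G)$. ∎

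### A.4 Proof of Thm. 7

The hypotheses give $\|q_0\|\le\beta\le\sqrt\nu\le\sqrt\ell$, so (2) holds. Put $\mathcal L=\log\frac{2m}{\beta\delta}$. Let $J$ be the least integer with
$$2^J\ge T_*,\qquad 2^74^{-J}\le(\nu r/4)^3.$$
Since $\nu\ge\beta^2$, both $J$ and $\log(1/r)$ are at most $C\mathcal L$.

*Plateaus.* Cover the energies of the $J$-quiet indices by $N$ intervals of length $4^{-J}$. For each interval, take the smallest interval of integers that contains all $J$-quiet indices with energy in it. Call this a *plateau*; it may be infinite. By Lemma 12, all but $8NJT_*$ indices belong to a plateau.

An index $k$ in a plateau is either $J$-quiet or lies between two indices whose energies differ by at most $4^{-J}$. In both cases $E_k-E_{k+1}\le4^{-J}$. By (3) and (4), $a_k\le\nu r/4$ and $\|\nabla U(g_k)\|\le\mu r$. By Def. 4, the state is at a critical point. Since $\|v_k\|\le r$, Lemma 13(1) shows that this critical point is the same throughout the plateau.

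*Plateaus at saddles are short.* The two gradient substeps in (1) are shears, so they preserve measure. The substep $(g,v)\mapsto(ge^v,v)$ preserves measure because Haar measure is right-invariant. The friction map $q\mapsto q/(1+\beta+\|q\|)$ is injective and $C^1$, with Jacobian
$$(1+\beta)(1+\omega)^{-m-1}\ge e^{-(m+1)\omega},\qquad\omega=\beta+\|q\|.$$
The initial density is at most $(m/\beta)^m$, and Lemma 12 applies to every initial state in its support. Hence $(g_t,q_t)$ has density at most
$$(m/\beta)^m\exp\big(Cm(\beta t+NJ)\big).$$

Let $\tau(t)=\lceil C_1m\nu^{-1/2}(\beta t+N\mathcal L)\rceil$, where $C_1$ is a large absolute constant. By Lemma 13(3),
$$\mathbb P\big((g_t,q_t)\in W_{\tau(t)}\big)\le\tfrac12\delta\beta e^{-\beta t}.$$
These probabilities sum to at most $\delta$. Outside an event of that probability, every plateau at a saddle that starts at time $t$ has at most $\tau(t)$ indices.

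*Conclusion.* Suppose that no plateau at a local minimizer meets $[0,K]$. Then
$$K\le8NJT_*+N\tau(K)\le\frac{CN\mathcal L}\beta+\frac{2C_1mN}{\sqrt\nu}(\beta K+N\mathcal L).$$
Choose the constant $c$ in the theorem so that $\beta\le\sqrt\nu/(4C_1mN)$. The last term is then at most $K/2+N\mathcal L/(2\beta)$, and so $K\le CN\mathcal L/\beta$. The state is therefore at a local minimizer within $CN\mathcal L/\beta$ iterations. Lemma 13(2) finishes the proof. ∎

## B Details on analytic potentials

In this appendix, constants may depend on $\mathsf G$, $\mathcal V$ and a probability $\eta\in(0,1)$. For $V\in\mathcal V$ write $V_A=V+\langle A,\cdot\rangle$. Probabilities on cubes are uniform.

### B.1 Tools

*Definable* means globally subanalytic. The group $\mathsf G$ and the map $(V,A,g)\mapsto V_A(g)$ are definable. We use these standard facts [5]:

- Sets given by first-order formulas in definable data are definable.
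- A definable family of nonempty sets has a definable choice function.
- A definable function on an open set is $C^1$ outside a relatively closed null set, and the boundary of a definable set is null.
- In a definable family of sets, the number of connected components is bounded. In a definable family of functions of one variable, so is the number of intervals of monotonicity.

We also use two theorems.

**Finiteness principle** [7, Thm. 1.1]. *Assign a nonempty compact convex set $\mathcal K(x)\subset\mathbb R^p$ to each point $x$ of a metric space. Suppose that on every subset of at most $2^p$ points there is an $M$-Lipschitz selection of $\mathcal K$. Then there is a $C(p)M$-Lipschitz selection on the whole space.*

**Preparation theorem** [20, 18]. *Let $\psi(t,s)$ be definable, with $s$ scalar. Its domain splits into finitely many definable cells. Each cell is either a graph over $t$, or has open intervals as $s$-fibers and satisfies*
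$$\psi=\psi_0(t)\,|s-s_0(t)|^{\rho_0}\;\Theta\big(\psi_1(t)|s-s_0(t)|^{\rho_1},\dots,\psi_l(t)|s-s_0(t)|^{\rho_l}\big).$$
*Here $s\ne s_0(t)$ on the cell, the exponents are rational, and the argument of $\Theta$ stays in a compact set near which $\Theta$ is analytic and positive.*

**Lemma 14.** *Let $\psi(\theta,x)$ be a definable vector-valued function, where $\theta$ is a parameter and $x\in(-1,1)^p$. For each $\eta>0$ there is $\Gamma$ such that, for every $\theta$, the following holds outside a set of $x$ of probability at most $\eta$: the map $\psi(\theta,\cdot)$ is $C^1$ near $x$, and each component $\psi^l$ satisfies $|\partial_{x_i}\psi^l|\le\Gamma|\psi^l|$ for all $i$.*

**Proof.** It suffices to treat one component and one coordinate $s=x_i$. Let $t$ collect $\theta$ and the other coordinates. Differentiating the prepared form gives $|s-s_0(t)|\,|\partial_s\psi|\le C|\psi|$ on each cell that is not a graph, with $C$ independent of $t$.

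For fixed $t$, remove the finitely many graph points and a short interval around each of the finitely many centers $s_0(t)$. The length of these intervals can be chosen independently of $t$. Fubini's theorem gives the claim. ∎

The independence of $\Gamma$ from $\theta$ is the key point below.

### B.2 Lipschitz fields across the level sets

**Definition 15.** Let $w\in\mathbb R$, $\Delta\ge0$ and $M\ge1$. For $g\in\mathsf G$ define the compact convex set
$$\mathcal K(g)=\Big\{Z\in T_g\mathsf G:\ \|Z\|\le M\min\{1,\sqrt\Delta\},\ \ dV_A(g)[Z]\ge\Delta-M|V_A(g)-w|\Big\}.$$
The pair $(w,\Delta)$ is *$M$-admissible* for $V_A$ if, for every tuple of $2^{n^2}$ points $g_i\in\mathsf G$, there are $Z_i\in\mathcal K(g_i)$ with $\|Z_i-Z_l\|\le M\|g_i-g_l\|$ for all $i,l$.

This is a definable condition on $(V,A,w,\Delta,M)$. Scaling the $Z_i$ shows that it persists when $\Delta$ is decreased.

**Lemma 16.** *There are $M$ and $N_0$ with the following property. For every $V\in\mathcal V$, with probability at least $1-\eta$ over $A$, there is a nonempty set $\Sigma\subset\mathbb R$ of at most $N_0$ points such that $\big(w,\frac13\operatorname{dist}(w,\Sigma)\big)$ is $M$-admissible for every $w$.*

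**Proof.** *Step 1: choose counterexamples definably.* Call $(V,M,A)$ *bad* if there are $w_0\in\mathbb R$ and $\Delta>0$ such that $(w_0+s\Delta,\Delta)$ fails to be $M$-admissible for every $s\in(-1,1)$.

On the bad set, choose $w_0$ and $\Delta$ as definable functions of $(V,M,A)$. Choose also a tuple $(g_i)$ that witnesses the failure, as a definable function of $(V,M,A,s)$. Off the bad set, put $w_0=0$, $\Delta=1$ and $g_i=I$. Let $y=\nabla_Aw_0$ where this gradient exists, and $y=0$ elsewhere. Define
$$\Phi_i=V_A(g_i)-w_0-s\Delta .$$

Apply Lemma 14, with parameter $(V,M)$ and variable $(A,s)$, to the functions
$$w_0,\quad\Delta,\quad\Phi_i,\quad g_i,\quad g_i-g_l,\quad g_i-y .$$
The resulting $\Gamma$ depends on neither $V$ nor $M$.

*Step 2: differentiate the counterexamples.* Fix a point $(A,s)$ outside the exceptional set of Lemma 14. In this step, the constants in $O(\cdot)$ depend only on $\Gamma$ and $n$. Write $\mathrm D_\zeta$ for the derivative with respect to $A$ in the direction $\zeta$, and put $x_i=g_i-y-s\nabla_A\Delta$. The chain rule gives
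$$dV_A(g_i)[\partial_sg_i]=\Delta+\partial_s\Phi_i,\qquad dV_A(g_i)[\mathrm D_\zeta g_i]=-\langle\zeta,x_i\rangle+\mathrm D_\zeta\Phi_i.\tag{7}$$
All derivatives of $g_i$ are tangent to $\mathsf G$. We claim that there are $Z_i\in T_{g_i}\mathsf G$ with
$$\|Z_i\|=O(\min\{1,\sqrt\Delta\}),\qquad\|Z_i-Z_l\|=O(\|g_i-g_l\|),\qquad dV_A(g_i)[Z_i]=\Delta+O(|\Phi_i|).\tag{8}$$

If $\Delta\ge1$, take $Z_i=\partial_sg_i$. If $\Delta<1$, take
$$Z_i=\chi(x_i)\,\partial_sg_i-\mathrm D_{\pi(x_i)}g_i,\qquad\chi(x)=\Big(1-\frac{\|x\|^2}\Delta\Big)_+,\qquad\pi(x)=\frac{\Delta\,x}{\max\{\Delta,\|x\|^2\}}.$$
Since $\chi(x)\Delta+\langle\pi(x),x\rangle=\Delta$, the last estimate of (8) follows from (7).

The map $\pi$ is $1$-Lipschitz and bounded by $\sqrt\Delta$. The function $\chi$ is $(2/\sqrt\Delta)$-Lipschitz and vanishes for $\|x\|\ge\sqrt\Delta$. Because $y$ does not depend on $s$,
$$\|\partial_sg_i\|=\|\partial_s(g_i-y)\|\le\Gamma\|g_i-y\|=O(\|x_i\|+\Delta).$$
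This is $O(\sqrt\Delta)$ whenever $\chi(x_i)\ne0$, which proves the first estimate of (8).

For the middle estimate, note that $x_i-x_l=g_i-g_l$. If $\chi(x_i)\ne0$, write
$$\chi(x_i)\partial_sg_i-\chi(x_l)\partial_sg_l=\big(\chi(x_i)-\chi(x_l)\big)\partial_sg_i+\chi(x_l)\,\partial_s(g_i-g_l).$$
Both terms are $O(\|g_i-g_l\|)$. The case $\chi(x_l)\ne0$ is symmetric, and otherwise the difference is zero. Similarly,
$$\mathrm D_{\pi(x_i)}g_i-\mathrm D_{\pi(x_l)}g_l=\mathrm D_{\pi(x_i)}(g_i-g_l)+\mathrm D_{\pi(x_i)-\pi(x_l)}g_l=O(\|g_i-g_l\|).$$
This proves (8).

Now fix $M\ge1$ larger than the constants in (8). This is possible because they do not depend on $M$. If $(V,M,A)$ is bad, then (8) contradicts the choice of the tuple $(g_i)$. Hence $(A,s)$ is exceptional for every $s$. The bad matrices $A$ therefore have probability at most $\eta$.

*Step 3: pass to all levels.* Suppose $(V,M,A)$ is not bad. Let $\Delta^*(w)$ be the supremum of all $\Delta$ for which $(w,\Delta)$ is $M$-admissible. It is finite and definable in $(V,A,w)$. So there is a nonempty set $\Sigma$ of boundedly many points such that $\Delta^*$ is monotone on each component of $\mathbb R\setminus\Sigma$.

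Let $\rho=\operatorname{dist}(w,\Sigma)>0$. On one of the intervals $(w-\rho,w)$ and $(w,w+\rho)$ we have $\Delta^*\le\Delta^*(w)$. Since $(V,M,A)$ is not bad, that interval contains a point where $\Delta^*\ge\rho/2$. Thus $\Delta^*(w)\ge\rho/2$, and $(w,\rho/3)$ is admissible. When $\rho=0$, take $Z_i=0$. ∎

### B.3 Nondegeneracy

The next lemma is a quantitative Sard statement of the kind developed in [27].

**Lemma 17.** *There is $\mu_0>0$ such that, for every $V\in\mathcal V$, the function $V_A$ is $\mu_0$-Morse with probability at least $1-2\eta$.*

**Proof.** By Sard's theorem, $V_A$ is a Morse function for almost every $A$. It then has finitely many critical points, and their number is uniformly bounded. List them, with repetitions, by definable functions $x_i(V,A)$. Set $x_i=I$ when $V_A$ is not Morse.

By Lemma 14 there is a definable family of open sets $\Omega_V\subset(-1,1)^{n\times n}$, each of probability at least $1-\eta$, on which $V_A$ is Morse and every $x_i(V,\cdot)$ is $C^1$ with derivative of norm at most a constant $\Gamma'$.

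Consider the complement of $\Omega_V$ in the closed cube. Every line parallel to an axis meets it in boundedly many intervals. Thickening it by $\rho\le1$ along one axis therefore adds volume $O(\rho)$, and gives another definable family. Repeat this for each axis and choose $\rho$ small, independently of $V$. With probability at least $1-2\eta$, the closed $\rho$-ball around $A$ then lies in $\Omega_V$. Fix such an $A$.

Adding $g\xi$ to $A$, with $\xi\in\mathfrak g$, adds $\xi$ to the gradient at $g$. If $\|\nabla V_A(g)\|\le\rho$, then $g$ is critical for $A'=A-g\nabla V_A(g)$. So $g=x_i(V,A')$ for some $i$, and
$$d\big(g,x_i(V,A)\big)\le\Gamma'\|\nabla V_A(g)\|.$$

Next let $g=x_i(V,A)$ and $\xi\in\mathfrak g$. Differentiate the critical point equation along $A+tg\xi$. This gives $\operatorname{Hess}V_A(g)\,\zeta=-\xi$ for some $\zeta$ with $\|\zeta\|\le\Gamma'\|\xi\|$. So the inverse Hessian has norm at most $\Gamma'$. Take $\mu_0=\min\{\rho,1/\Gamma'\}$. ∎

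### B.4 Proofs of Thm. 9 and Cor. 10

**Proof of Thm. 9.** The function $\langle A,\cdot\rangle$ is $2n^{3/2}$-regular, so $U$ is $L$-regular. Put $V=U_0/\sigma$ and $\eta=\delta/4$. With probability at least $1-3\eta$, the conclusions of Lemmas 16 and 17 both hold. Then $U=\sigma V_A$ is $\mu_0\sigma$-Morse.

We bound the resting levels for any $\gamma\le\sqrt\sigma$ and $\|\xi_0\|\le\gamma$. Condition (2) holds. Put $\nu_0=h^2\sigma$, so that $f=\nu_0V_A$ and $\beta\le\sqrt{\nu_0}$. Let $k$ be $j$-quiet, and set
$$u=4^{-j},\qquad w=E_k/\nu_0,\qquad\Delta=\tfrac13\operatorname{dist}(w,\Sigma).$$

Lemma 16 and the finiteness principle give a $C$-Lipschitz selection $Z(g)\in\mathcal K(g)$. Its left trivialization $z(g)=g^\top Z(g)$ is $C$-Lipschitz and satisfies
$$\|z\|\le M\min\{1,\sqrt\Delta\},\qquad\langle\nabla f,z\rangle\ge\nu_0\Delta-M|f-E_k|.$$
On the window of $k$, (4) gives $|f(g_i)-E_k|\le u+2a_i^2$. By Lemma 8,
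$$\nu_0\Delta\le C\big(u+\sqrt{\nu_0\Delta\,u}\big),$$
and hence $\nu_0\Delta\le Cu$. Thus $E_k$ is within $Cu$ of the set $\nu_0\Sigma$.

Every such trajectory therefore has at most $N=CN_0$ resting levels, with $N$ independent of $U_0$, $\sigma$ and $\gamma$. Apply Thm. 7 with failure probability $\eta$ and $\gamma=c\sqrt\sigma$. Then $\gamma h=c/(2\sqrt\kappa)$, which gives the stated bound. ∎

**Proof of Cor. 10.** The first and second derivatives of the linear term in unit directions are at most $n\sigma=\epsilon/2$. At a local minimizer $g_*$ of $U$, we therefore have $\|\nabla U_0\|\le\epsilon/2$ and $\partial_\xi^2U_0\ge-\epsilon/2$ for unit $\xi$. Both quantities are $L_0$-Lipschitz, and $\partial_\xi^2U_0$ is the quadratic form of the Riemannian Hessian. Apply Thm. 9 with target distance $\epsilon/(2L_0)$. ∎

## C Details on the eigen decomposition problem

Left multiplication by a rotation preserves Haar measure and the form of the algorithm. Adding a multiple of $I$ to $B$ changes $U$ by a constant. So we may assume that $B=\operatorname{diag}(b_1,\dots,b_n)$ with $b_1=0$.

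Put $Y=XDX^\top$. For a diagonal matrix $S=\operatorname{diag}(s_i)$, let $U_S(X)=\operatorname{tr}(SY)$, so that $U=U_B$. Direct differentiation gives
$$X\,\nabla U_S(X)\,X^\top=[S,Y],\qquad[S,Y]_{ij}=(s_i-s_j)Y_{ij}.\tag{9}$$
The higher derivatives are $\operatorname{tr}\big(X^\top SX[\xi_1,[\dots,[\xi_j,D]]]\big)$. Hence $U_S$ is $8n^2\max_i|s_i|$-regular. With $L=8n^2b_n$, the step size of Thm. 11 gives $\ell=2^{-11}n^{-2}$.

### C.1 Critical points

**Lemma 18.** *$U$ is $(\mathrm{gap}/5)$-Morse, and all its local minimizers are global.*

**Proof.** By (9), the critical points are the $X$ for which $Y$ is diagonal. These are the signed permutation matrices in $\mathsf{SO}(n)$. At such a point, with $\hat\xi=X\xi X^\top$,
$$\partial_\xi^2U=-\sum_{i,j}(b_i-b_j)(Y_{ii}-Y_{jj})\,\hat\xi_{ij}^2 .$$
So all Hessian eigenvalues have modulus at least $\mathrm{gap}$. They are all positive only when $Y=\operatorname{diag}(n,\dots,1)$. All local minimizers thus have the same value.

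For general $X$, the quantity $\sum_{j\ne i}Y_{ij}^2=(Y^2)_{ii}-Y_{ii}^2$ is the variance of a random integer that equals $l$ with probability $X_{il}^2$. At most one integer is closer than $1/2$ to the mean. The variance is therefore at least $\frac14(1-\max_lX_{il}^2)$.

Replace each row of $X$ by a nearest signed coordinate vector, and call the result $P$. Then
$$\|X-P\|^2\le8\sum_{i\ne j}Y_{ij}^2\le8\|\nabla U(X)\|^2/\mathrm{gap}^2 .$$
If $\|\nabla U(X)\|\le\mathrm{gap}/5$, then $\|X-P\|<1$. The segment from $X$ to $P$ then consists of invertible matrices, so $P$ is a signed permutation matrix with determinant $1$. Finally,
$$d(X,P)\le\tfrac\pi2\|X-P\|\le5\|\nabla U(X)\|/\mathrm{gap}.\qquad∎$$

### C.2 One energy for each spectral gap

For $1\le l<n$, let $\Pi_l$ be the projector onto the coordinates $l+1,\dots,n$. Put
$$\phi_l=U_{\Pi_l}\in[0,n^2],\qquad\theta_l=h^2(b_{l+1}-b_l)\le1.$$
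Then $f=\sum_l\theta_l\phi_l$. On skew-symmetric matrices define the positive semidefinite form
$$\langle\zeta,\zeta'\rangle_l=2\sum_{i\le l<j}\frac{\zeta_{ij}\zeta'_{ij}}{h^2(b_j-b_i)} .$$
A hat denotes conjugation by the current iterate, so that $\hat q_k=X_kq_kX_k^\top$. Define
$$I_l(k)=\phi_l(X_k)+\tfrac12\|\hat q_k\|_l^2-\tfrac18\|\hat F_k\|_l^2 .$$

**Lemma 19.** *For all $k'\ge k$ we have $I_l(k')\le I_l(k)+\frac14$. Moreover, for every $X$,*
$$\operatorname{dist}(\phi_l(X),\mathbb Z)\le2n\,\|[\Pi_l,Y]\|^2.\tag{10}$$

**Proof.** Since $e^{v_k}$ commutes with $v_k$, we have $X_{k+1}v_kX_{k+1}^\top=\hat v_k$. Therefore
$$\hat p_k=\hat v_k+\tfrac12\hat F_k,\qquad\hat q_{k+1}=\hat v_k-\tfrac12\hat F_{k+1}.$$
By (9), $\langle\zeta,\hat F_k\rangle_l=\langle\zeta,[\Pi_l,Y_k]\rangle$ for every skew-symmetric $\zeta$. Also $\|\hat p_k\|_l\le\|\hat q_k\|_l$, because friction multiplies by a scalar in $(0,1)$. The computation that gave (6) now gives
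$$I_l(k+1)-I_l(k)\le\phi_l(X_{k+1})-\phi_l(X_k)-\tfrac12\big\langle v_k,\nabla\phi_l(X_k)+\nabla\phi_l(X_{k+1})\big\rangle .$$
This is a trapezoid error for the $8n^2$-regular function $\phi_l$, so it is at most $n^2a_k^3$. By (3), these errors sum to at most $2^8n^2\ell\le\frac14$.

For (10), let $W=X^\top\Pi_lX$, which is an orthogonal projector. Then
$$\|[\Pi_l,Y]\|^2=\|[W,D]\|^2\ge\sum_{i\ne j}W_{ij}^2=\sum_iW_{ii}(1-W_{ii})\ge\tfrac12\sum_i\operatorname{dist}(W_{ii},\{0,1\}).$$
Since $\phi_l=\sum_i i\,W_{ii}$, the claim follows. ∎

### C.3 Resting levels

**Lemma 20.** *If $\gamma\le\sqrt{\mathrm{gap}}$, every trajectory with $\|\xi_0\|\le\gamma$ has at most $Cn^{10}$ resting levels.*

**Proof.** Condition (2) holds. Fix a scale $u=4^{-j}$, and put $\Delta=C_0n^3u$ for a large absolute constant $C_0$.

*Every quiet window contains a still index.* Let $z^0=\nabla U_D$. Its norm and its Lipschitz constant are at most $8n^3$. By (9),
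$$Q:=\langle\nabla f,z^0\rangle=h^2\sum_{i,i'}(b_i-b_{i'})(i-i')Y_{ii'}^2\ \ge\ h^2\,\mathrm{gap}\,\|z^0\|^2\ \ge\ \beta^2\|z^0\|^2 .$$
Let $z$ be the projection of $z^0$ onto the ball of radius $\sqrt\Delta/\beta$. Projection does not increase the Lipschitz constant, and the last inequality gives $\langle\nabla f,z\rangle\ge\min\{Q,\Delta\}$.

Apply Lemma 8 with $\Lambda=8n^3$ and $R=\min\{8n^3,\sqrt\Delta/\beta\}$. On the window of a $j$-quiet index $k$,
$$\operatorname{Av}\big(\min\{Q(X_t),\Delta\}+a_t^2\big)\le C\big(n^3u+\sqrt{\Delta u}\big)<\Delta,$$
provided $C_0$ is large enough. Call an index $t$ *still* if $Q(X_t)+a_t^2<\Delta$. The window therefore contains a still index $t$, and by (4),
$$|E_k-f(X_t)|\le u+2\Delta\le3\Delta.\tag{11}$$

*Still indices have few values of $f$.* From the definitions,
$$\theta_l\|[\Pi_l,Y]\|^2\le\|\hat F\|_l^2\le Q,\qquad\|\hat q\|_l^2\le\|q\|^2/\theta_l .$$
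Let $\iota_l(t)$ be an integer nearest to $\phi_l(X_t)$. At a still index, (10) gives
$$|\phi_l(X_t)-\iota_l(t)|\le2n\Delta/\theta_l,\qquad|I_l(t)-\iota_l(t)|\le3n\Delta/\theta_l.\tag{12}$$

Call $l$ *wide* if $\theta_l\ge12n\Delta$. For wide $l$ and still indices $t\le t'$, Lemma 19 and (12) give $\iota_l(t')\le\iota_l(t)+\frac34$. Hence $\iota_l$ is nonincreasing along the still indices. Its values lie in $\{0,\dots,n^2\}$. So along the whole trajectory, the vector $(\iota_l(t))_{l\text{ wide}}$ takes at most $1+(n-1)n^2\le n^3$ values at still indices.

If $l$ is not wide, then $0\le\theta_l\phi_l\le12n^3\Delta$. Together with (12), this shows that at every still index,
$$\Big|f(X_t)-\sum_{l\text{ wide}}\theta_l\,\iota_l(t)\Big|\le12n^4\Delta .$$
By (11), the energies of the $j$-quiet indices lie in at most $n^3$ intervals of length $Cn^7u$. These can be covered by $Cn^{10}$ intervals of length $u$. ∎

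**Proof of Thm. 11.** By Lemmas 18 and 20, Thm. 7 applies with $\mu=\mathrm{gap}/5$, $m\le n^2$, $N=Cn^{10}$ and $\gamma=c\,n^{-12}\sqrt{\mathrm{gap}}$. Then $(\gamma h)^{-1}=Cn^{14}\sqrt\kappa$, which gives the stated number of iterations. By Lemma 18, the limiting local minimizer is global. ∎
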